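# Explicit Latin Square Assignments with Nearly Linear Distortion under a Small Byzantine Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Replication protects distributed training from Byzantine workers only if the tasks are placed well. ByzShield places $l^2$ files on $K=rl$ workers using $r$ mutually orthogonal Latin squares of order $l$. For fixed $r$, its eigenvalue bound allows an omniscient adversary with $q$ workers to distort on the order of $q^2$ files. We construct Latin squares that bring the exponent close to one.

First, for every $\delta\in(0,1)$ and infinitely many $l$, we give explicit squares with *constant* replication for which any $q\le K^{1-\delta}$ workers distort $O_\delta(q^{1+\delta})$ files. Second, we give explicit multipliers for ByzShield's own squares $\alpha i+j$ over suitable extension fields. With $r=l^{1/m}$ and $m$ fixed, the distortion has the optimal order $q/r$ up to a Byzantine fraction $m^{-O(m)}$. With $r$ polylogarithmic in $l$, it is at most $(4q/r)^{1+\delta}$ for $q<Kl^{-\delta}/4$. The closest earlier result for these squares needs about $\sqrt l$ random multipliers. Our bounds come from explicit Reed–Solomon codes that are efficiently list recoverable from lists far longer than the code. Finally, when $r=o(\log\log l)$, no choice of multipliers in any field gives an exponent bounded below two.

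## 1 Introduction

In distributed training, a parameter server (PS) divides each batch into files and asks workers for their gradients. Some workers may be *Byzantine* and return arbitrary vectors. Redundancy-based defenses give each file to $r$ workers and take a majority vote. An adversary who knows the assignment will then look for a small set of workers that controls many votes.

Konstantinidis and Ramamoorthy (2021) addressed this attack in ByzShield. They assign files by mutually orthogonal Latin squares (MOLS) and bound the number of distorted files through the second eigenvalue of the assignment graph.

However, all sets of $r$ MOLS of order $l$ have the same spectrum, so the bound cannot tell good squares from bad ones. For fixed $r$ it is quadratic in the number $q$ of Byzantine workers, whereas the attack that works against every assignment distorts only about $2q/r$ files. We ask how much of this gap an explicit choice of squares can close.

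### 1.1 Contributions

We construct MOLS with replication depending only on $\delta$ and distortion $O_\delta(q^{1+\delta})$ for all $q\le K^{1-\delta}$ (Theorem 1). They use binary matrices in place of field multipliers and exist for infinitely many orders.

We then keep ByzShield's squares and change only the multipliers (Theorem 2 and Corollary 1). This needs a field of order $l=r^m$. Replication $l^{1/m}$ gives distortion within a factor $m^{O(m)}$ of optimal, up to a Byzantine fraction $m^{-O(m)}$. Polylogarithmic replication gives exponent $1+\delta$, up to a fraction $l^{-\delta}/4$. The main idea is to place the multipliers on a low-degree curve that takes a single value at $m$ consecutive Frobenius conjugates of one point. The argument covers Reed–Solomon codes of any dimension that is small enough compared with the length, and it gives a decoding algorithm.

Finally, we show that the change to matrices is necessary at constant replication. With field multipliers and $r\le c_\delta\log\log l$, some attack has exponent $2-\delta$ (Theorem 3).

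### 1.2 Related Work

DRACO (Chen et al., 2018) recovers every gradient but needs $r\ge 2q+1$. DETOX (Rajput et al., 2019) assumes randomly placed adversaries. Aspis (Konstantinidis, Vaswani and Ramamoorthy, 2022) resists an omniscient adversary using $\binom Kr$ files.

Small distortion is an expansion property. Random graphs of constant degree have it, but explicit constant-degree expanders with polynomial imbalance are hard to obtain (Applebaum and Kachlon, 2019). At polylogarithmic degree, Guruswami, Umans and Vadhan (2009) and Kalev and Ta-Shma (2022) construct lossless expanders. With suitable parameters the latter is itself a MOLS assignment. These graphs expand better than those of Theorem 2, but they come from Parvaresh–Vardy and multiplicity codes. Theorem 2 concerns plain Reed–Solomon codes, and Theorem 1 concerns constant degree.

For Reed–Solomon codes, the algorithm of Guruswami and Sudan (1999) handles lists of size $\ell$ only when the length exceeds $\ell$. Guruswami and Rudra (2006) show that this limit is real for some evaluation sets. Motivated by a question of Guruswami, Lund and Potukuchi (2020) show that about $\sqrt l$ random evaluation points, up to logarithmic factors, handle lists of size proportional to $l$. Our points are explicit and far fewer. In return, we lose a factor in both the range and the output size, and we prove nothing about random points.

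The interpolation and root counting in Theorem 2 follow Parvaresh and Vardy (2005) and Guruswami, Umans and Vadhan (2009). Guruswami and Xing (2013) used Frobenius conjugates as extra variables for evaluation points in a subfield, and passed to a subcode to obtain short lists. Our choice of points removes the need for a subcode.

Theorem 1 also builds on known ideas. Somewhere condensers are due to Barak et al. (2010) and Raz (2005), and Li and Zhong (2024) obtained linear ones from dimension expanders. Repeated extraction is due to Wigderson and Zuckerman (1999). Merging along curves is due to Dvir and Wigderson (2011), with the analysis of Dvir, Kopparty, Saraf and Sudan (2013). We prove versions that retain almost the whole exponent at every set size, and then make the resulting maps exactly orthogonal.

## 2 Parallel Training Formulation

**Worker Assignment**: Fix $r$ MOLS $L_y$ of order $l$. The $f=l^2$ files are the cells. The $K=rl$ workers are the pairs $(y,z)$ of a square and a symbol. Worker $(y,z)$ receives every file $x$ with $L_y(x)=z$. Thus each worker has load $l$ and each file has $r$ replicas.

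The assignment is *field-based* if $L_y(i,j)=\alpha_y i+j$ for distinct nonzero *multipliers* $\alpha_y\in\mathbb F_l$. This is ByzShield's construction.

**Byzantine Attack Model**: The adversary sees the assignment and controls any set $S$ of at most $q$ workers. Its *Byzantine fraction* is $q/K$.

**Training Protocol**: The PS votes on each file. We call a file *distorted* if at least $r/2$ of its workers belong to $S$. Every other file is decoded correctly.

**Figures of Merit**: Let $c_{\max}^{(q)}$ be the largest number of files distorted by $q$ workers. Attacking files one at a time gives
$$c_{\max}^{(q)}\ge \big\lfloor q/\lceil r/2\rceil\big\rfloor. \tag{1}$$
For odd $r\ge3$, ByzShield proves
$$c_{\max}^{(q)}\le \frac{2q^2/r}{1+(r-1)q/K}. \tag{2}$$
Logarithms are in base two.

## 3 Expansion Properties and Byzantine Resilience

A large set of files is hard to distort if it has a large image under most squares. For constant replication we reach this property in two stages. The first gives a bounded family of linear maps, at least one of which has a large image on any given set. All deferred proofs are in the Appendix.

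**Lemma 1.** For every $\gamma\in(0,1/4)$ there are integers $J,n_0$ and a constant $c>0$ with the following property. For every large multiple $n$ of $n_0$, one can compute in time $\mathrm{poly}(n)$ linear maps $R_1,\dots,R_J:\mathbb F_2^{2n}\to\mathbb F_2^n$ such that
$$\max_i |R_i(P)|\ge c|P|^{1-\gamma}\qquad\text{whenever } P\subseteq\mathbb F_2^{2n},\ |P|\le 2^{(1-2\gamma)n}.$$

The second stage passes from one good map to most maps. It is a dimension-free form of the Kakeya bound of Dvir et al. (2013). A *curve* of degree at most $d$ in $\mathbb F_Q^w$ is a $w$-tuple of univariate polynomials of degree at most $d$.

**Lemma 2.** Let $\gamma>0$, $d\ge1$ and $Q\ge(8d)^{1+1/\gamma}$, and let $T\subseteq\mathbb F_Q^w$. Consider the curves $C$ of degree at most $d$ with $C(y)\in T$ for at least $Q/4$ values $y\in\mathbb F_Q$. The union $V$ of their images $C(\mathbb F_Q)$ satisfies $|V|\le Q|T|^{1+\gamma}$.

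## 4 Task Assignment

### 4.1 Task Assignment Based on Matrices

Fix $\delta\in(0,1)$ and apply Lemma 1 with $\gamma=\delta^2/4$.

- **Step 1**: Put $d=J+1$. Let $Q$ be the least power of two with $Q\ge(8d)^{1+1/\gamma}$, and put $r=Q/2+1$. Choose distinct $a_1,\dots,a_J\in\mathbb F_Q$ and a set $\mathcal Y$ of $r+2$ other elements.
- **Step 2**: Take a large multiple $n$ of $n_0\log Q$ and identify $\mathbb F_2^n$ with $\mathbb F_Q^{n/\log Q}$. Let $\lambda_1,\dots,\lambda_J$ be the Lagrange polynomials of the $a_i$, and let $\Pi(Y)=\prod_i(Y-a_i)$. For $\mathbb F_2$-linear maps $B_0,B_1:\mathbb F_2^{2n}\to\mathbb F_2^n$, define
$$\Gamma_y(x)=\sum_{i=1}^J\lambda_i(y)R_i(x)+\Pi(y)\,(B_0x+yB_1x). \tag{3}$$
- **Step 3**: Choose $B_0,B_1$ and enlarge the maps as in Lemma 3.

**Lemma 3.** In time $\mathrm{poly}(n)$ one can find $B_0,B_1$, an integer $t=O_\delta(1)$ and $\mathbb F_2$-linear maps
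$$\Gamma_y^*:\mathbb F_2^{2n}\times\mathbb F_Q^{2t}\to\mathbb F_2^n\times\mathbb F_Q^t\qquad(y\in\mathcal Y)$$
such that $(\Gamma_y^*,\Gamma_{y'}^*)$ is bijective for all $y\ne y'$, and the first component of $\Gamma_y^*(x,0)$ is $\Gamma_y(x)$.

Use two of the maps $\Gamma_y^*$ as the row and column of a file. The other $r$ maps are then MOLS of order $l=2^nQ^t$.

### 4.2 Task Assignment Based on Field Multipliers

View the cell $(i,j)$ as the polynomial $F(X)=iX+j$. A field-based assignment sends $F$ to the workers $(y,F(\alpha_y))$, so it is a Reed–Solomon code of dimension two. We choose the evaluation points for a general dimension $k\ge2$.

- **Step 1**: Pick a prime power $r$ and an integer $m\ge2$, and put $l=r^m$.
- **Step 2**: Choose $\beta$ with $\mathbb F_r(\beta)=\mathbb F_{l^k}$. For $0\le i<m$, let $\beta_i$ be the conjugate satisfying $\beta_i^{r^i}=\beta$.
- **Step 3**: Take the polynomial $\alpha$ of Lemma 4 and put $\alpha_y=\alpha(y)$ for $y\in\mathbb F_r$.

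**Lemma 4.** In deterministic time $\mathrm{poly}(r,k,m)$ one can find $\beta$ and a polynomial $\alpha\in\mathbb F_l[Y]$ of degree at most $km+1$ whose values on $\mathbb F_r$ are distinct and nonzero, and which satisfies
$$\alpha(\beta_0)=\alpha(\beta_1)=\dots=\alpha(\beta_{m-1})=\beta. \tag{4}$$

Condition (4) lets $F(\beta)$ act as one more symbol of the codeword. A low-degree relation among the conjugates of the corrupted symbols becomes a relation among the conjugates of $F(\beta)$. Unlike an actual symbol, $F(\beta)$ determines the file.

## 5 Distortion Fraction Analysis

### 5.1 Upper Bound at Constant Replication

**Theorem 1.** For every $\delta\in(0,1)$ there are an odd integer $r$ and a constant $C$ such that, for infinitely many $l$, the $r$ MOLS of order $l$ from Section 4.1 satisfy
$$c_{\max}^{(q)}\le Cq^{1+\delta}\qquad\text{for all } q\le K^{1-\delta}.$$
The matrices defining the squares are computable in deterministic time $\mathrm{poly}(\log l)$.

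Some restriction on $q$ is unavoidable. Corrupting $\lfloor q/r\rfloor$ random symbols in each square distorts at least $f(\lfloor q/r\rfloor/l)^r$ files in expectation. This is a constant fraction of the files when $r$ and $q/K$ are fixed.

### 5.2 Upper Bounds for Field-Based Squares

**Theorem 2.** Take $r,m,k,l$ and the points $\alpha_y$ from Section 4.2. For $\theta\in(0,1]$, put $\Lambda=2k^2m^2/\theta$, and assume $r>\Lambda$. Let $S\subseteq\mathbb F_r\times\mathbb F_l$ satisfy
$$s:=\frac{2|S|}{\theta r}<\frac{l}{\Lambda^m}.$$
Then the number of $F\in\mathbb F_l[X]$ of degree less than $k$ with $(y,F(\alpha_y))\in S$ for at least $\theta r$ values of $y$ is at most
$$\min\{\Lambda^{m-1}s,\ s^{\kappa}\},\qquad \kappa=\frac{\log r}{\log(r/\Lambda)}. \tag{5}$$
These polynomials can be listed deterministically in time polynomial in $r$, $|S|$ and the bound (5).

If $r\ge\Lambda^{1+1/\delta}$, then $\kappa\le1+\delta$ and $\Lambda^m\le l^\delta$. Taking $k=2$ and $\theta=1/2$, so that $\Lambda=16m^2$, gives the following.

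**Corollary 1.** Use the multipliers of Section 4.2 with $k=2$ and $l=r^m$.

- **Small polynomial replication**: If $r>16m^2$, then
$$c_{\max}^{(q)}\le 4(16m^2)^{m-1}\,\frac qr\qquad\text{for all } q<\frac{K}{4(16m^2)^m}.$$
- **Polylogarithmic replication**: Let $\delta>0$, and let $r$ be the least power of three with $r\ge(16m^2)^{1+1/\delta}$. Then $r=O_\delta((\log l)^{2+2/\delta})$ and
$$c_{\max}^{(q)}\le(4q/r)^{1+\delta}\qquad\text{for all } q<Kl^{-\delta}/4.$$

For fixed $m$, the first bound matches (1) up to a constant factor.

In coding terms, lists of size $\ell$ correspond to $|S|=r\ell$. In every fixed characteristic, Theorem 2 therefore gives infinitely many explicit Reed–Solomon codes of length $O_\delta((k^2\log^2 l/\theta)^{1+1/\delta})$ with the following property. For every $\ell<\theta l^{1-\delta}/2$, they are list recoverable in polynomial time from agreement fraction $\theta$, with output size at most $(2\ell/\theta)^{1+\delta}$.

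### 5.3 Lower Bounds for Field-Based Squares

The consecutive multipliers in ByzShield's example behave very differently.

**Claim 1.** If $l$ is prime and the multipliers are $1,\dots,r$, then $c_{\max}^{(q)}\ge r\lfloor q/(2r^2)\rfloor^2$ for all $q\le K$.

*Proof.* Put $u=\lfloor q/(2r^2)\rfloor$, so that $2ru\le l$. Corrupt the symbols $0,\dots,2ru-1$ in every square. This distorts all cells with $0\le i<u$ and $0\le j<ru$. ∎

At a fixed Byzantine fraction, these multipliers therefore need $r=\Omega(l)$ to reach distortion $O(q/r)$. At very small replication, every choice of multipliers fails.

**Theorem 3.** For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large prime powers $l$. For every field-based assignment with $1\le r\le c\log\log l$, there is a $q$ with $2^{\sqrt{\log l}}\le q/r\le\sqrt l$ and
$$c_{\max}^{(q)}\ge(q/r)^{2-\delta}.$$

### 5.4 Comparisons With Prior Work

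The table collects the upper bounds. For given $r$ and $l$, all of these assignments have the same spectrum.

| Squares | Replication | Distorted files | Byzantine fraction |
|---|---|---|---|
| Any MOLS, by (2) | constant | $O(q^2)$ | any |
| Field-based, random (Lund and Potukuchi) | about $\sqrt l$ | $O(q/r)$ | small constant |
| Field-based, explicit (Corollary 1) | $l^{1/m}$ | $O_m(q/r)$ | $m^{-O(m)}$ |
| Field-based, explicit (Corollary 1) | $\mathrm{polylog}\,l$ | $(4q/r)^{1+\delta}$ | $l^{-\delta}/4$ |
| Matrix-based, explicit (Theorem 1) | constant | $O_\delta(q^{1+\delta})$ | $K^{-\delta}$ |

## 6 Conclusions and Future Work

For $q\le K^{1-\delta}$, explicit Latin squares have nearly linear distortion at constant replication. Field-based squares need growing replication to do the same, and polylogarithmic replication suffices over suitable extension fields.

Our constants are far too large for present clusters, and we make no claim about training accuracy. Neither construction covers Byzantine fractions near $1/2$, and Theorem 2 does not cover prime fields. We also leave open whether the exponent in Theorem 1 can be exactly one, and where between $\log\log l$ and $\mathrm{polylog}\,l$ the threshold for field multipliers lies.

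## A Appendix

### A.1 Proof of Lemma 1

We use three published results.

- **Dimension expanders** (Bourgain and Yehudayoff, 2013). For all large $w$ there are $O(1)$ binary $w\times w$ matrices $A_i$, computable in time $\mathrm{poly}(w)$, with $\dim(W+\sum_iA_iW)\ge(1+\Omega(1))\dim W$ for every subspace $W$ of dimension at most $w/2$.
- **Balog–Szemerédi–Gowers** (see Tao and Vu, 2006). Let $U\subseteq\mathbb F_2^w$ and $H\ge2$. If $a+b=a'+b'$ has at least $|U|^3/H$ solutions in $U$, then some $U_1\subseteq U$ has $|U_1|\ge|U|/H^{O(1)}$ and $|U_1+U_1|\le H^{O(1)}|U_1|$.
- **Polynomial Freiman–Ruzsa** (Gowers et al., 2025). If $U_1\subseteq\mathbb F_2^w$ is nonempty and $|U_1+U_1|\le H|U_1|$, then $U_1$ is covered by $2H^{12}$ cosets of a subspace of size at most $|U_1|$.

Let $\mathcal A$ consist of the identity, the $A_i$ and their transposes. The quantity $\dim(W+AW)-\dim W$ is the rank of the form $u^TAv$ on $W^\perp\times W$. It is therefore unchanged when $(W,A)$ is replaced by $(W^\perp,A^T)$. Hence, for an absolute constant $c_0>0$, every subspace $W$ has some $A\in\mathcal A$ with
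$$\dim(W+AW)-\dim W\ge c_0\min\{\dim W,\ w-\dim W\}. \tag{6}$$
The *halving maps* $\mathbb F_2^{2w}\to\mathbb F_2^w$ send $(a,b)$ to $a$, to $b$, or to $a+Ab$ with $A\in\mathcal A$.

**Step 1: A power saving.** We show that there is $\eta=\eta(\gamma)\in(0,1)$ with the following property. If all images of $G\subseteq\mathbb F_2^{2w}$ under halving maps have size at most $M\le2^{(1-\gamma)w}$, then
$$|G|\le\min\{M^2,\ 2M^{2-\eta}\}. \tag{7}$$

The first bound is immediate. Assume $G\ne\emptyset$ and write $|G|=2M^2/H$, so that $H\ge2$. Delete the pairs whose first entry occurs in fewer than $M/H$ pairs. At least $M^2/H$ pairs remain. Let $U$ and $U'$ be their sets of first and second entries.

Let $\mathsf E(U,U')$ count the solutions of $a+b=a'+b'$ with $a,a'\in U$ and $b,b'\in U'$. The remaining pairs have at most $M$ different sums, so $\mathsf E(U,U')\ge M^3/H^2$. By Cauchy–Schwarz,
$$\mathsf E(U,U')^2\le\mathsf E(U,U)\,\mathsf E(U',U')\le M^3\,\mathsf E(U,U).$$
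Thus $|U|^3\ge\mathsf E(U,U)\ge M^3/H^4$. The last two cited results give a subspace $W$ with $|W|\le M$ and a coset $a_0+W$ containing at least $M/H^{O(1)}$ elements of $U$. In particular $|W|\ge M/H^{O(1)}$, and at least $M^2/H^{O(1)}$ pairs of $G$ have $a\in a_0+W$.

For each coset $Z$ of $W$, let $e_Z$ count those pairs that also have $b\in Z$. A pair is determined by $b$ and $a+b$. So $e_Z\le s_Zt_Z$, where $s_Z$ counts the second entries of $G$ in $Z$ and $t_Z$ counts its sums in $a_0+Z$. Both $\sum s_Z$ and $\sum t_Z$ are at most $M$, whence $\sum\sqrt{e_Z}\le M$. It follows that $\sum e_Z\le M\max\sqrt{e_Z}$, so some $Z$ has $e_Z\ge M^2/H^{O(1)}$.

On $(a_0+W)\times Z$, the map $a+Ab$ has fibers of size $|W|^2/|W+AW|$. Therefore
$$M^2/H^{O(1)}\le M|W|^2/|W+AW|,$$
which gives $|W+AW|\le H^{O(1)}|W|$ for every $A\in\mathcal A$. Since $\dim W\le(1-\gamma)w$, inequality (6) yields $|W|^{c_0\gamma}\le H^{O(1)}$. Hence $H\ge M^\eta$ for some $\eta=\eta(\gamma)\in(0,1)$, which proves (7).

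**Step 2: Composition.** Fix an integer $j$ and put
$$n_0=N=2^{j-1},\qquad w=n/N,\qquad \sigma=(2-\eta)^{-j}.$$
Since $\sigma N\to\infty$ as $j$ grows, we can choose $j=j(\gamma)$ with
$$(1-\sigma)^{\gamma N}\le\gamma. \tag{8}$$
Let $\Phi$ be the family of all $j$-fold compositions of halving maps from $\mathbb F_2^{2n}$ to $\mathbb F_2^w$. Its size, and all constants below, depend only on $\gamma$.

Suppose that $|\phi(P)|\le M\le2^{(1-\gamma)w}$ for all $\phi\in\Phi$. Apply (7) one level at a time, starting from the last halving. The bound $M^2$ preserves the size hypothesis at each level, and the other bound gives $|P|=O(M^{1/\sigma})$. So there is $c_1>0$ such that every $P$ satisfies
$$\max_{\phi\in\Phi}|\phi(P)|\ge c_1\min\{|P|^\sigma,\ 2^{(1-\gamma)w}\}. \tag{9}$$

**Step 3: Concatenation.** For $e\ge0$ let $g(e)=e-\min\{\sigma e,(1-\gamma)w\}$. This function is nonnegative, nondecreasing and $1$-Lipschitz.

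Suppose that a map $u$ has fibers of size at most $2^e$ on $P$. We claim that there are $\phi\in\Phi$ and $P'\subseteq P$, with $|P'|\ge|P|/(2|\Phi|)$, such that $(u,\phi)$ has fibers of size at most $2^{g(e)+O(1)}$ on $P'$.

For a fiber $D$ of $u$, put $M=c_1\min\{(|D|/2)^\sigma,2^{(1-\gamma)w}\}$. Call $x\in D$ *heavy for $\phi$* if more than $|D|/M$ points of $D$ share the value $\phi(x)$. The points heavy for $\phi$ take fewer than $M$ values under $\phi$. By (9), fewer than $|D|/2$ points are heavy for every $\phi$. Summing over fibers, some $\phi$ has at least $|P|/(2|\Phi|)$ points that are not heavy for it. These points form $P'$, because $|D|/M\le2^{g(\log|D|)+O(1)}$.

Apply the claim $N$ times, starting with a constant map and $e=\log|P|$. We obtain $R=(\phi_1,\dots,\phi_N)$ and a subset of size $\Omega(|P|)$ on which the fibers of $R$ have size at most $2^{g^N(e)+O(1)}$. Here $g^N$ is the $N$-fold iterate.

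Each application of $g$ either subtracts $(1-\gamma)w$ or multiplies by $1-\sigma$. Since $e\le(1-2\gamma)Nw$, the first case occurs at most $(1-2\gamma)N/(1-\gamma)\le(1-\gamma)N$ times. By (8), $g^N(e)\le\gamma e$. Thus $|R(P)|=\Omega(|P|^{1-\gamma})$. Take $R_1,\dots,R_J$ to be all $J=|\Phi|^N$ concatenations. ∎

### A.2 Proof of Lemma 2

We use the following facts from Dvir et al. (2013) about polynomials in $v$ variables.

- Vanishing with multiplicity $\mu$ at a point imposes $\binom{\mu+v-1}{v}$ linear conditions.
- A Hasse derivative of order $i$ lowers multiplicity by at most $i$. Composition with a curve does not lower it.
- The multiplicities of a nonzero polynomial of degree at most $D$ sum to at most $DQ^{v-1}$ over $\mathbb F_Q^v$.

If $V$ is nonempty then so is $T$, so we may assume $|V|\ge Q$. Put $v=\lfloor\log_Q|V|\rfloor$ and fix $Q^v$ points of $V$. A random linear map to $\mathbb F_Q^v$ identifies at most $2Q^v$ ordered pairs of these points in expectation. By Cauchy–Schwarz, some linear map $\pi$ has $|\pi(V)|\ge Q^v/2$.

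Suppose that $|T|<(Q/(8d))^v$. For a large integer $\nu$, put $D=\lceil\nu Q/(4d)\rceil-1$. As $\nu\to\infty$,
$$\binom{D+v}{v}\Big/\binom{2\nu+v-1}{v}\longrightarrow\Big(\frac Q{8d}\Big)^v.$$
So some nonzero polynomial $F$ of degree at most $D$ vanishes with multiplicity $2\nu$ on $\pi(T)$.

Compose a Hasse derivative of $F$ of order less than $\nu$ with $\pi\circ C$, where $C$ is one of the curves. The result has degree at most $dD<\nu Q/4$. It has at least $\nu Q/4$ zeros counted with multiplicity, so it vanishes identically. Hence $F$ has multiplicity at least $\nu$ throughout $\pi(V)$. This gives $\nu Q^v/2\le DQ^{v-1}<\nu Q^v/4$, a contradiction.

Thus $|T|\ge(Q/(8d))^v\ge Q^{v/(1+\gamma)}$, and $|V|<Q^{v+1}\le Q|T|^{1+\gamma}$. ∎

### A.3 Proof of Lemma 3

**Making the kernels small.** For distinct $y,y'\in\mathcal Y$, the map
$$(u,v)\mapsto\big(\Pi(y)(u+yv),\ \Pi(y')(u+y'v)\big)$$
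is invertible. By (3), $(\Gamma_y,\Gamma_{y'})$ therefore has the same kernel as $B+N_{yy'}$. Here $B=(B_0,B_1)$, and the binary $2n\times2n$ matrix $N_{yy'}$ does not depend on $B$.

Choose the columns of $B$ in order. To keep the first $i$ columns of every $B+N_{yy'}$ independent, column $i$ must avoid $\binom{r+2}2$ affine subspaces of size $2^{i-1}$. This is possible while their total size is below $2^{2n}$. A suitable column can be found bit by bit, keeping the total size of the restricted subspaces below the size of the remaining cube. Choose the last $O_\delta(1)$ columns arbitrarily. Every pair now has a kernel of dimension $O_\delta(1)$.

**Removing the kernels.** Consider any $\mathbb F_2$-linear maps $\Gamma_y:X\to\Sigma$ with $\dim X=2\dim\Sigma$. Suppose that $M=(\Gamma_{y_0},\Gamma_{y_1})$ is singular. After exchanging $y_0$ and $y_1$ if necessary, there is $u\in\Sigma$ with $(u,0)\notin\operatorname{Im}M$.

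Choose a linear functional $\psi:X\to\mathbb F_2$ that is nonzero on $\ker M$, and a linear functional $\tau:\mathbb F_Q\to\mathbb F_2$ with $\tau(1)=1$. For $\xi\in\mathbb F_Q^2$ write $H_y\xi=\xi_0+y\xi_1$. Any two of the maps $H_y$ are jointly bijective. Define $\Gamma_y^+:X\times\mathbb F_Q^2\to\Sigma\times\mathbb F_Q$ by
$$\Gamma_y^+(x,\xi)=\big(\Gamma_yx+\mathbf 1_{y=y_0}\,\tau(H_{y_1}\xi)\,u,\ \ H_y\xi+\mathbf 1_{y=y_1}\,\psi(x)\big).$$
We compare the new kernel of each pair with the old one.

- **Case 1**: The pair omits $y_1$. The second components force $\xi=0$, so the dimension is unchanged.
- **Case 2**: The pair omits $y_0$. The first components put $x$ in the old kernel, and the second components determine $\xi$ from $x$. The dimension is unchanged.
- **Case 3**: The pair is $\{y_0,y_1\}$. The second components determine $\xi$ from $x$ and give $H_{y_1}\xi=\psi(x)$. The first components then read $Mx=\psi(x)(u,0)$. This holds exactly when $\psi(x)=0$ and $Mx=0$, so the dimension drops by one.

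After $t=O_\delta(1)$ repetitions all kernels are trivial. The domain still has twice the dimension of the range, so every pair is bijective. In each repetition the first component of $\Gamma_y^+(x,0)$ is $\Gamma_yx$, which gives the last assertion. ∎

### A.4 Proof of Theorem 1

Let $S$ contain at most $q\le K^{1-\delta}$ workers, and fix $\xi\in\mathbb F_Q^{2t}$. By linearity, the first component of $\Gamma_y^*(x,\xi)$ is $\Gamma_y(x)+b_y$, where $b_y$ does not depend on $x$. Put
$$T=\{z+b_y:\ (y,(z,z'))\in S\},\qquad P=\{x:\ (x,\xi)\text{ is distorted}\}.$$
Then $|T|\le q$. For $x\in P$, the curve $y\mapsto\Gamma_y(x)$ has degree at most $d$. It lies in $T$ for at least $r/2\ge Q/4$ values of $y$, and it takes the value $R_i(x)$ at $a_i$. By Lemma 2, $|R_i(P)|\le Qq^{1+\gamma}$ for every $i$.

Apply Lemma 1 to a subset of $P$ of the largest allowed size. Since $(1+\gamma)/(1-\gamma)\le1+\delta$, we get
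$$\min\{|P|,\ \lfloor2^{(1-2\gamma)n}\rfloor\}=O_\delta(q^{1+\delta}).$$
Now $K=O_\delta(2^n)$, so the right side is $O_\delta(2^{(1-\delta^2)n})$. Because $2\gamma<\delta^2$, the minimum equals $|P|$ for large $n$. Summing over the $O_\delta(1)$ values of $\xi$ proves the bound. The running time follows from Lemmas 1 and 3. ∎

### A.5 Proof of Lemma 4

The fields and $\beta$ can be constructed in the stated time by the algorithms of Shoup (1990) and Berlekamp (1970), since the characteristic is at most $r$. Let $E$ be the minimal polynomial of $\beta$ over $\mathbb F_r$. It has degree $km$ and no root in $\mathbb F_r$.

Each $\beta_i$ generates $\mathbb F_{l^k}$ and has degree $k$ over $\mathbb F_l$. Conjugation over $\mathbb F_l$ changes the Frobenius exponent by a multiple of $m$, so no two of $\beta_0,\dots,\beta_{m-1}$ are conjugate over $\mathbb F_l$. By the Chinese remainder theorem, evaluation at these points is an isomorphism
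$$\mathbb F_l[Y]/(E)\to(\mathbb F_{l^k})^m.$$
Hence some $\tilde\alpha$ of degree less than $km$ satisfies (4). So does
$$\alpha=\tilde\alpha+(b_0+b_1Y)E\qquad\text{for all }(b_0,b_1)\in\mathbb F_l^2.$$

The vectors $(E(y),yE(y))$, for $y\in\mathbb F_r$, are nonzero and distinct. So each condition $\alpha(y)=0$, or $\alpha(y)=\alpha(y')$ with $y\ne y'$, confines $(b_0,b_1)$ to a line. There are $r(r+1)/2<r^2$ such lines. Take any $r^2\times r^2$ grid in $\mathbb F_l^2$, which exists because $m\ge2$. Each line contains at most $r^2$ grid points, so searching the grid finds a valid pair. ∎

### A.6 Proof of Theorem 2

Put $a=\lceil\theta r/2\rceil$, $h=\lceil r/\Lambda\rceil$ and $U=\lfloor|S|/a\rfloor$. Then $2\le h\le r$ and
$$U\le s<(r/\Lambda)^m\le h^m.$$
Write each integer $0\le u\le U$ in base $h$ as $u=\sum_{i<m}u_ih^i$.

**Interpolation.** Consider polynomials of the form
$$\Psi(Y,Z_0,\dots,Z_{m-1})=\sum_{u=0}^Up_u(Y)\prod_{i<m}Z_i^{u_i},\qquad p_u\in\mathbb F_l[Y],\quad\deg p_u<a.$$
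There are $a(U+1)>|S|$ coefficients. So some nonzero $\Psi$ satisfies
$$\Psi(y,z,z^r,\dots,z^{r^{m-1}})=0\qquad\text{for all }(y,z)\in S. \tag{10}$$
If every $p_u$ vanishes at $\beta$, divide them all by the minimal polynomial of $\beta$ over $\mathbb F_l$. That polynomial is irreducible of degree $k\ge2$, so it has no root in $\mathbb F_r$, and (10) is preserved. Repeating this, we may assume that some $p_u(\beta)\ne0$.

**A polynomial identity.** Let $F$ be one of the polynomials being counted, and put $G=F\circ\alpha\in\mathbb F_l[Y]$. Its degree is at most $(k-1)(km+1)\le k^2m$. Let $G_i$ be obtained by raising each coefficient of $G$ to the power $r^i$. Then $G_i(\xi^{r^i})=G(\xi)^{r^i}$ for every $\xi\in\mathbb F_{l^k}$. Take first $\xi=y\in\mathbb F_r$, and then $\xi=\beta_i$ together with (4). For $0\le i<m$ this gives
$$G_i(y)=F(\alpha_y)^{r^i},\qquad G_i(\beta)=F(\beta)^{r^i}. \tag{11}$$

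By (10) and the first identity in (11), the polynomial $\Psi(Y,G_0(Y),\dots,G_{m-1}(Y))$ has at least $\theta r$ roots. Its degree is at most
$$(a-1)+m(h-1)k^2m<\frac{\theta r}2+\frac{k^2m^2r}{\Lambda}=\theta r.$$
It is therefore the zero polynomial.

**Counting roots.** Set $Y=\beta$. By the second identity in (11), $F(\beta)$ is a root of
$$\Psi^*(W)=\sum_{u=0}^Up_u(\beta)\,W^{\sum_iu_ir^i}.$$
The exponents are distinct because $h\le r$, so $\Psi^*\ne0$. Since $\beta$ has degree $k$ over $\mathbb F_l$, the value $F(\beta)$ determines $F$. Hence the number of polynomials $F$ is at most $\deg\Psi^*$.

If $U=0$, there are none. Otherwise put $j=\lfloor\log_hU\rfloor\le m-1$. Only the digits $u_0,\dots,u_j$ can be nonzero, so
$$\deg\Psi^*\le(r/h)^jU.$$
We have $(r/h)^j\le\Lambda^{m-1}$. We also have $(r/h)^j=(h^j)^{\log_hr-1}\le U^{\kappa-1}$, since $1\le\log_hr\le\kappa$. As $U\le s$, this proves (5).

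**Algorithm.** Solve the linear system (10), remove the common factors as above, and find the roots of $\Psi^*$ in $\mathbb F_{l^k}$. Write each root in the basis $1,\beta,\dots,\beta^{k-1}$ to obtain a candidate $F$, and check its agreement with $S$. Berlekamp's root-finding algorithm is deterministic and polynomial in the degree, the characteristic and $\log l^k$. Since $k,m<r$, the running time is as stated. ∎

### A.7 Proof of Theorem 3

The attack adapts the sets with small sums of dilates used by Konyagin and Łaba (2006). Put $\gamma=\delta/2$ and $b=\lceil\sqrt{\log l}\rceil$.

Let $W$ be a largest additive subgroup of $\mathbb F_l$ with $|W|\le2^b$, and choose $v\notin W$. The integer $a=\lceil2^b/|W|\rceil$ is at most the characteristic. Put $A_0=W+\{0,v,\dots,(a-1)v\}$. Then $2^b\le|A_0|\le2^{b+1}$, and the sum of $N$ copies of $A_0$ has size at most $N|A_0|$. Define the increasing sets
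$$A_{t+1}=\bigcup_y(\alpha_yA_t+A_t).$$

Each element of $A_t$ is a sum of $2^t$ terms. Each term is an element of $A_0$ times a monomial of degree at most $t$ in the multipliers. The multipliers commute, so there are at most $\binom{t+r}r$ such monomials. Grouping the terms by monomial gives
$$\log|A_t|\le\binom{t+r}r(t+b+1).$$

Choose an integer $C=C(\gamma)$ with $(1+\gamma)^C>9(C+1)$, and put $T=Cr$. For large $l$ we have $T\le b$. Using $\binom{T+r}r\le(3(C+1))^r$, we get
$$\log|A_T|\le3b\,(3(C+1))^r<(1+\gamma)^Tb.$$
Since $\log|A_0|\ge b$, some $t<T$ has $|A_{t+1}|\le|A_t|^{1+\gamma}$. If $c$ is small enough, the same estimate gives $|A_T|\le\sqrt l$.

Corrupt the symbols in $A_{t+1}$ in every square. This uses $q=r|A_{t+1}|$ workers, and $q/r$ lies in the stated range. Every cell of $A_t\times A_t$ is distorted, so
$$c_{\max}^{(q)}\ge|A_t|^2\ge(q/r)^{2/(1+\gamma)}\ge(q/r)^{2-\delta}.\qquad∎$$
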